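# Optimal Rates of Consistency in Model Averaging with Arbitrary Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model averaging estimator is consistent, in the sense of Zhu and Zou (2023), if its prediction risk approaches that of the best combination of the candidates actually fitted to the sample. Known rates of this kind rely on the linearity or stability of the candidates. We determine the minimax rate, up to universal constants, when the $M$ candidates are arbitrary algorithms. The result covers every compact or polyhedral convex weight set containing the simplex. The covariate distribution is assumed known, and either the responses satisfy a noise condition or the sample size is random. For a fixed noise level or a Poisson sample size, the rate is $\inf_\epsilon\{\epsilon^2+n^{-1/4}d(\epsilon)^{1/2}\}$, capped at one, where $d$ is an effective dimension of the weight set. Unrestricted weights have rate $M^{1/2}n^{-1/4}$, so they can be consistent exactly when $M=o(n^{1/2})$. On the simplex the condition is $\log M=o(n^{1/2})$. The upper bound is attained by weights on the full-sample fits, and the lower bound holds for all predictors.

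## 1. Introduction

Model averaging fits several candidate models and combines their predictions with estimated weights. The candidates and the weights usually come from the same observations, as in Mallows averaging (Hansen, 2007) and jackknife averaging (Hansen and Racine, 2012). When the candidates are fixed functions, Tsybakov (2003) found the optimal rates, including $M/n$ for unrestricted weights. For affine candidates in fixed design, Bellec (2018) and Peng (2026) showed that reusing the data leaves such rates unchanged, under conditions on the smoothing matrices. Oracle inequalities for cross-validation (van der Laan et al., 2007) allow arbitrary candidates, but their benchmark consists of candidates fitted to part of the sample.

Stability is the usual link between fits on part of the sample and fits on all of it. It implies generalization (Bousquet and Elisseeff, 2002), characterizes learnability of a fixed class (Shalev-Shwartz et al., 2010), and extends to data-dependent classes (Foster et al., 2019). Zhu and Zou (2023) brought it into model averaging. Their benchmark is the best weight vector for the realized fits, the analogue of the "crystal ball" of Breiman (1996). They proved that a stable asymptotic empirical risk minimizer reaches this benchmark, provided the oracle weights themselves generalize. For least squares candidates on $K$ covariates, under eigenvalue conditions, they obtained the rate $n^{-1/2}K^{7/2}M^{7/2}$ for $L_2$-penalized jackknife weights in $\mathbb R^M$. Without stability, there are hardness results for evaluating an algorithm or its output (Luo and Barber, 2024; Gastpar et al., 2024).

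This leaves two questions. Can the sample-dependent benchmark be reached if nothing is assumed about how the candidates are fitted? If so, what is the best rate, and how does it change when the simplex constraint is relaxed? We answer both for squared loss with a known covariate distribution.

For the first question, we move the stability requirement from the candidates to the sampling scheme. Suppose that one observation can be taken out while changing the law of the sample by at most $\tau$. This holds with $\tau\asymp n^{-1/2}$ for a Poisson sample size and for noisy responses. We construct weights whose rate, up to a constant, is
$$r_W(\tau)=\min\Big\{1,\ \inf_{0<\epsilon\le1}\big[\epsilon^2+\sqrt{\tau\,d_W(\epsilon)}\big]\Big\},$$
where $d_W$ is an effective dimension of the weight set $W$. For the second question, we prove that no predictor has a better rate, for any of the weight sets considered.

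The upper bound builds on existing ideas. Hiding an artificial observation in a sample is the sample amplification of Axelrod et al. (2020), which Feldman et al. (2026) use to estimate probabilities of data-dependent events. Our potential argument is of the kind used in multicalibration (Hébert-Johnson et al., 2018). The lower bound is the main new ingredient. Codes and parities are known to leave a posterior ambiguous at one well-chosen sample size (Elder, 2016; Gastpar et al., 2024), but a random sample size usually misses that value. We use a very large number of overlapping parity problems, of which only a few remain unsolved, in the spirit of the random monotone functions of Talagrand (1996). Their sizes are tuned so that the ambiguity persists, at the largest possible order, over a whole range of sample sizes.

Section 2 defines stable sampling and relates it to consistency. Section 3 gives the optimal rates, and Section 4 concludes. The remaining proofs are in the Appendix. The letters $c$ and $C$ denote positive universal constants whose values may change.

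## 2. Consistency and Stable Sampling

### 2.1. Model Averaging

Let $S$ be a sample of independent observations $z_i=(x_i,y_i)$ from a distribution $\mathcal D$. Let $\mu$ be the law of $x$ and $f(x)=E(y\mid x)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. Throughout, $\mu$ is known and $\|f\|\le1$.

A candidate is any measurable algorithm that maps a sample to a function in the unit ball of $L^2(\mu)$. Given $M\ge2$ candidates with fits $\hat h_{1,S},\dots,\hat h_{M,S}$, put
$$\hat h_S(w)=\sum_{m=1}^Mw_m\hat h_{m,S},\qquad \mathcal H_S=\{\hat h_S(w):w\in W\}.$$
The weight set $W\subset\mathbb R^M$ is convex and contains the simplex $W^0$, whose vertices are $e_1,\dots,e_M$. It is compact or polyhedral, so $\mathcal H_S$ is closed. Let $\Pi_S$ be the projection onto $\mathcal H_S$. The mean squared prediction error is
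$$F(w,S)=E\{y-f(x)\}^2+\|\hat h_S(w)-f\|^2 .$$

### 2.2. Related Concepts

**Definition 1 (Regret and consistency).** The regret of a possibly randomized predictor $\tilde h$ is
$$E\Big[\|\tilde h-f\|^2-\inf_{w\in W}\|\hat h_S(w)-f\|^2\Big].$$
For $\tilde h=\hat h_S(\hat w)$ it equals $E[F(\hat w,S)-\inf_{w\in W}F(w,S)]$. The weights $\hat w$ are consistent with rate $r$ if their regret is $O(r)$.

This is Definition 1 of Zhu and Zou (2023). The infimum lies inside the expectation, so the oracle weights depend on the sample.

**Definition 2 (Hold-out rule).** A hold-out rule of size $\ell$ and error $\psi$ takes any fixed $h_1,\dots,h_M$ in the unit ball and $\ell$ independent observations. It returns a combination with weights in $W$ whose regret is at most $\psi$.

**Definition 3 (Stable sampling).** The sampling scheme is $\tau$-stable if there is a known randomized map $S\mapsto(S',z)$, called an extraction, such that for every $\mathcal D$ in the model
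$$d_{TV}\big(\mathcal L(S',z),\ \mathcal L(S)\otimes\mathcal D\big)\le\tau .$$

Here $\mathcal L$ denotes the law and $d_{TV}$ the total variation distance. Definition 3 says nothing about the candidates, whose fits may change completely between $S$ and $S'$.

### 2.3. Relationship between the Concepts

Let $\hat h$ be the projection of a function $g$ onto a closed convex set $\mathcal H$. For $h\in\mathcal H$ we have $\langle\hat h-g,\hat h-h\rangle\le0$, and hence
$$\|\hat h-f\|^2-\|h-f\|^2\le2\langle g-f,\hat h-h\rangle-\|\hat h-h\|^2=\|g-f\|^2-\|g+h-\hat h-f\|^2. \tag{1}$$
So whenever validation finds a combination $h$ better than $\hat h$, adding $h-\hat h$ improves $g$ by at least as much. This suggests the following procedure.

**Algorithm 1.** *Input:* $S$, $\tau$, and a hold-out rule of size $\ell$.

1. Put $L=\lceil1/(\ell\tau)\rceil$. Draw $k$ uniformly from $\{0,\dots,L-1\}$ and set $S_k=S$.
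2. For $j=k-1,\dots,0$, apply $\ell$ successive extractions to $S_{j+1}$. Call the remaining sample $S_j$ and the extracted observations $Z_j$.
3. Set $g_0=0$. For $j=0,\dots,k-1$, fit the candidates to $S_j$ and apply the hold-out rule to $Z_j$ to obtain $\tilde h_j\in\mathcal H_{S_j}$. Let $g_{j+1}$ be the projection of $g_j+\tilde h_j-\Pi_{S_j}g_j$ onto the unit ball.
4. Return $\hat w\in W$ with $\hat h_S(\hat w)=\Pi_Sg_k$.

Let $G_k(S)$ be the function $g_k$ obtained when $k$ is drawn. Put $a_k=E\|G_k(S)-f\|^2$, and let $R_k$ be the regret of $\Pi_SG_k(S)$.

To compute $G_{k+1}(S)$, one extracts $(S',Z)$, computes $G_k(S')$, and makes one update. By the triangle inequality and data processing, the law of $(S',Z)$ is within $\ell\tau$ of $\mathcal L(S)\otimes\mathcal D^\ell$. Under this product law, (1) bounds the expected squared distance from the updated function to $f$ by $a_k-R_k+\psi$. The squared distance always lies in $[0,4]$, so
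$$a_{k+1}\le a_k-R_k+\psi+4\ell\tau .$$
Averaging over $k<L$ and using $a_0\le1$ proves the following theorem.

**Theorem 2.1.** *If the sampling scheme is $\tau$-stable and the hold-out rule has size $\ell$ and error $\psi$, then Algorithm 1 has regret at most $\psi+5\ell\tau$, for all candidates.*

## 3. Optimal Rates of Consistency

### 3.1. Model Framework

We work under the following assumptions.

**Assumption 1.** The law $\mu$ is known and non-atomic, and $E(y^2\mid x)\le1$.

**Assumption 2.** The candidates and the weight set are as in Section 2.1.

**Assumption 3.** One of two sampling schemes is used.

(a) *Random size.* The sample size $N$ is independent of the observations and has a known log-concave law. Put $\tau=\max_kP(N=k)$.

(b) *Noisy responses.* The sample size is $n$. There are a known $\delta\in(0,1/2]$ and a known law $\nu$ on $\mathbb R$, with mean zero and variance at most one, such that $Q=\mu\otimes\nu$ satisfies $Q\ll\mathcal D$ and $E_{\mathcal D}(dQ/d\mathcal D)^2\le1/\delta$. Put $\tau=\min\{1,(n\delta)^{-1/2}\}$.

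A known $\mu$ is also used by Tsybakov (2003) for unrestricted weights. Non-atomicity is needed only for the lower bounds. When $W=\mathbb R^M$, the norm bound on the candidates is no restriction, because they can be rescaled.

Scheme (a) includes a Poisson size with mean $n$, for which $\tau\asymp n^{-1/2}$, and a fixed size, for which $\tau=1$. Scheme (b) holds whenever the conditional law of $y$ dominates $\delta\nu$. It also holds for $N(0,\sigma^2)$ errors with $|f|\le b$, taking $\nu=N(0,\sigma^2)$ and $\delta=\min\{1/2,e^{-b^2/\sigma^2}\}$. Neither the smoothness of $f$ nor the number of covariates is restricted.

### 3.2. Weight Selection

The Gaussian width of a bounded set $V$ in a Euclidean space is $\omega(V)=E\sup_{v\in V}\langle\xi,v\rangle$, where $\xi$ is standard Gaussian. Let $\mathbb B^q$ be the unit ball of $\mathbb R^q$. We define the effective dimension of $W$ by
$$d_W(\epsilon)=\epsilon^{-2}\sup_H\ \omega\big(H(W-W)\cap\epsilon\mathbb B^M\big)^2,\qquad0<\epsilon\le1,$$
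where $H$ ranges over the $M\times M$ matrices with columns in $\mathbb B^M$. We have $2/\pi\le d_W(\epsilon)\le M$. The lower bound follows by taking two opposite unit columns.

Lemma 2 in the Appendix gives a hold-out rule with error $\epsilon^2+Cd_W(\epsilon)/\ell$. For $W=\mathbb R^M$ a simpler rule suffices. Take an orthonormal basis $(\phi_j)$ of the span of the candidates and set
$$\tilde h=\sum_j\Big\{\frac1\ell\sum_{i=1}^\ell y_i\phi_j(x_i)\Big\}\phi_j. \tag{2}$$
Each coefficient is unbiased with variance at most $1/\ell$, so the error is at most $M/\ell$.

### 3.3. Upper and Lower Bounds

Recall $r_W(\tau)$ from the Introduction. The first theorem shows that this rate is attainable.

**Theorem 3.1.** *Under Assumptions 1–3, for all candidates there is a weight rule $\hat w\in W$ whose regret is at most $Cr_W(\tau)$ for every $\mathcal D$. For $W=\mathbb R^M$, Algorithm 1 with rule (2) and $\ell=\lceil\sqrt{M/\tau}\rceil$ has regret at most $11\sqrt{M\tau}$.*

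When $\tau\asymp n^{-1/2}$, the latter procedure fits each candidate $O(n^{1/4})$ times. The next theorem shows that the rate cannot be improved, even with unlimited computation and predictors outside $\mathcal H_S$.

**Theorem 3.2.** *Fix $\mu$, $W$ and a sampling scheme as in Assumptions 1–3. There are candidates, symmetric in the observations, such that every predictor has regret at least $c\,r_W(\tau)$ under some $\mathcal D$ satisfying the assumptions.*

Thus $r_W(\tau)$ is the minimax rate of consistency. For fixed candidates, Lemma 2 gives the rate $\inf_\epsilon\{\epsilon^2+d_W(\epsilon)/n\}$. Reusing the sample replaces $d_W/n$ by $\sqrt{\tau d_W}$. In scheme (a) the expected sample size plays no role, since only the spread of $N$ enters $\tau$. With a fixed size and no noise condition, two candidates already rule out uniform consistency.

### 3.4. Comparison of Weight Sets

Evaluating $d_W$ gives the cost of relaxing the simplex constraint.

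**Theorem 3.3.** *Up to universal constants, the minimax rate is as follows, where $R^2\ge\log M$.*

| Weight set | Minimax rate |
|---|---|
| Unrestricted, $\mathbb R^M$ | $\min\{1,\sqrt{M\tau}\}$ |
| $L_2$-relaxed simplex, $W^0+RM^{-1/2}\mathbb B^M$ | $\min\{1,\sqrt{M\tau},(R^2\tau)^{1/3}\}$ |
| Simplex, $W^0$ | $\min\{1,\sqrt{M\tau},[\tau\log(e+M\tau^{1/3})]^{1/3}\}$ |

Let $\tau\asymp n^{-1/2}$. Removing the simplex constraint leaves the rate unchanged when $M=O(n^{1/6})$. Unrestricted weights can be consistent if and only if $M=o(n^{1/2})$, and simplex weights if and only if $\log M=o(n^{1/2})$. Between these thresholds, the $L_2$-relaxed simplex allows consistency if and only if $R=o(n^{1/4})$.

The distributions behind Theorem 3.2 store information in the low-order digits of the response. The last theorem shows that rates slower than $n^{-1/2}$ occur without this device.

**Theorem 3.4.** *Let $N$ be Poisson with mean $n$, let $W=\mathbb R^M$, and let $2\le M\le cn$. There are candidates such that every predictor has regret at least $c(M/n)^{1/3}$ under some $\mathcal D$ with $y\in\{-1,1\}$.*

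## 4. Concluding Remarks

We have shown that stability of the sampling scheme is enough for model averaging to reach the best combination of the realized fits. No stability of the candidates, no eigenvalue condition and no generalization of the oracle weights is required. The optimal rate is determined by $\tau$ and the effective dimension of the weight set.

Two limitations remain. First, the upper bound uses the covariate distribution, which Zhu and Zou (2023) do not need for their least squares candidates. Second, Theorem 3.2 is a worst case over all response distributions allowed by the assumptions. Theorem 3.1 applies to Gaussian errors and binary responses, but we have not shown that it is sharp within these smaller models. For binary responses, a Poisson size, unrestricted weights and fixed $M$, the optimal rate lies between $n^{-1/3}$ and $n^{-1/4}$.

## Appendix A. Lemmas and Proofs

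We use four published results.

- **Majorizing measures** (Talagrand, 2014). A finite Euclidean set $V$ has subsets $V_t$, with $\#V_0=1$, $\#V_t\le2^{2^t}$ and $V_t=V$ for large $t$, such that $\max_{v\in V}\sum_{t\ge0}2^{t/2}\operatorname{dist}(v,V_t)\le C\omega(V)$.
- **Dvoretzky–Milman theorem** (Vershynin, 2018, Section 11.3). There is $C_1\ge1$ with the following property. Let $V\subset\epsilon\mathbb B^M$ be compact, convex and symmetric with $\omega(V)>C_1\epsilon\sqrt q$, and let $G$ be a $q\times M$ standard Gaussian matrix. Then $GV\supset(\omega(V)-C_1\epsilon\sqrt q)\mathbb B^q$ with probability at least $0.99$.
- **Difference body inequality** (Rogers and Shephard, 1957). A convex body $P\subset\mathbb R^q$ satisfies $\operatorname{vol}(P-P)\le4^q\operatorname{vol}(P)$.
- **Urysohn's inequality** (Schneider, 2014). If a convex body $U\subset\mathbb R^J$ has $\operatorname{vol}(U)\ge\operatorname{vol}(t\mathbb B^J)$, then $E\max_{u\in U}\langle\vartheta,u\rangle\ge t$ for $\vartheta$ uniform on the unit sphere.

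**Lemma 1.** *Both schemes in Assumption 3 are $\tau$-stable. Moreover, let $N$ be the sample size in (a), and a Binomial$(n,1-\delta)$ variable in (b). Then some interval of length $30/\tau$ contains $N$ with probability at least $1/2$.*

**Proof.** In (a), extract the last observation, with an arbitrary output if $S$ is empty. The two laws in Definition 3 result from applying the same kernel to $N$ and to $N+1$. A log-concave law is unimodal, so $d_{TV}(N,N+1)=\tau$.

Let $k_0$ be a mode and $j=\lceil2/\tau\rceil\le3/\tau$. Unimodality gives $P(N=k_0\pm j)\le\tau/2$, and log-concavity then gives $P(N=k_0\pm ij)\le2^{-i}\tau$. Hence
$$P(|N-k_0|\ge5j)\le2j\tau\sum_{i\ge5}2^{-i}\le3/8 .$$

In (b), extract a uniformly chosen observation and put an independent draw from $Q$ in its place. The extracted observation has law $\mathcal D$ and is independent of $S'$. The density of $S'$ with respect to $\mathcal D^n$ is $n^{-1}\sum_i(dQ/d\mathcal D)(z_i)$, which has mean one and variance at most $1/(n\delta)$. The total variation distance is therefore at most $\tau$. The claim about $N$ follows from Chebyshev's inequality. ∎

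The next lemma combines the nested intervals of Devroye et al. (2016) with chaining of mean estimators, as in Bartl and Mendelson (2025).

**Lemma 2.** *Under Assumptions 1 and 2, for every $\ell\ge1$ and $0<\epsilon\le1$ there is a hold-out rule of size $\ell$ and error $\epsilon^2+Cd_W(\epsilon)/\ell$.*

**Proof.** Fix $h\in L^2(\mu)$. The variable $yh(x)$ has mean $\langle f,h\rangle$ and second moment at most $\|h\|^2$. For $k\le\ell$, let $b_k$ be a median of its averages over $k$ disjoint groups of $\lfloor\ell/k\rfloor$ observations. For $k>\ell$, put $b_k=0$. Let $I_k$ be the closed interval with centre $b_k$ and radius $8\|h\|\sqrt{k/\ell}$.

For $k\le\ell$, each group average misses the mean by more than this radius with probability at most $1/32$. Hence
$$P(\langle f,h\rangle\notin I_k)\le2^k32^{-k/2}\le e^{-k}.$$
For $k>\ell$ this probability is zero. Let $\hat b(h)$ be the midpoint of $\bigcap_{j\ge k}I_j$ for the smallest $k$ at which the intersection is nonempty. If $\langle f,h\rangle\in I_j$ for all $j\ge k$, then $\hat b(h)\in I_k$. So for every integer $k\ge1$,
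$$P\big(|\hat b(h)-\langle f,h\rangle|>16\|h\|\sqrt{k/\ell}\big)\le2e^{-k}. \tag{3}$$

Let $\mathcal H$ be the set of combinations of the fixed candidates, and let $V=\{h\in\mathcal H-\mathcal H:\|h\|\le\epsilon\}$. Then $\omega(V)^2\le\epsilon^2d_W(\epsilon)$. Choose a finite $V'\subset V$ with $0\in V'$ and $V\subset2\operatorname{conv}V'$. It can be indexed by the first suitable finite subset of a fixed countable dense subset of $W-W$, which makes the rule measurable in the candidates.

Apply the majorizing measure theorem to $V'$, and let $\pi_th$ be a nearest point to $h$ in $V_t$. Define
$$\Psi(h)=\sum_{t\ge1}\big[\hat b(\pi_th-\pi_{t-1}h)-\hat b(\pi_t0-\pi_{t-1}0)\big],\qquad h\in V'.$$
With $\langle f,\cdot\rangle$ in place of $\hat b$, this sum telescopes to $\langle f,h\rangle$. Level $t$ has at most $4^{2^t}$ increments. Apply (3) to each with $k=u2^t$, for an integer $u\ge3$. With probability at least $1-Ce^{-u}$,
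$$\Delta:=\max_{h\in V'}|\Psi(h)-\langle f,h\rangle|\le C\omega(V)\sqrt{u/\ell}.$$
Thus $E\Delta^2\le C\epsilon^2d_W(\epsilon)/\ell$.

Let $g$ minimize $\max_{h\in V'}|\langle g,h\rangle-\Psi(h)|$ over the span of the candidates. The projection of $f$ onto this span attains the value $\Delta$, so $|\langle g-f,h\rangle|\le4\Delta$ on $V$. By scaling, $|\langle g-f,h\rangle|\le4\Delta(1+\|h\|/\epsilon)$ on $\mathcal H-\mathcal H$. The rule returns the projection of $g$ onto $\mathcal H$. By (1), its excess loss is at most
$$\sup_{t\ge0}\{8\Delta(1+t/\epsilon)-t^2\}=8\Delta+16\Delta^2/\epsilon^2\le\epsilon^2+32\Delta^2/\epsilon^2 .$$
Taking expectations completes the proof. ∎

For the lower bound we need a *block design*, specified by $p\in(0,1)$ and dimensions $k_1,\dots,k_B$. A draw is a vector $(u_1,\dots,u_B)$ with independent components. With probability $p$, $u_a$ is drawn uniformly from $\mathbb F_2^{k_a}$, and otherwise $u_a=0$. After $N$ independent draws, let $\mathcal U_a$ be the span of their $a$-th components. The *corank* of block $a$ is $k_a-\dim\mathcal U_a$.

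**Lemma 3.** *Let $J\ge1$ be an integer, $T\ge4096J$ and $p=1/(16\sqrt{JT})$. Suppose $N$ is independent of the draws and $P(n_0\le N\le n_0+T)\ge1/2$. There are $B$ and $k_1,\dots,k_B$ such that, with probability at least $1/4$, at least $J$ blocks have corank one and at most $1/(2p)$ blocks have positive corank.*

**Proof.** Put $\gamma=16\sqrt{J/T}\le1/4$, so that $p\gamma=1/T$ and $\gamma=256Jp$. Define positive numbers
$$\lambda_1=32J,\qquad\lambda_{j+1}=\lambda_j\,\frac{1-2^{-j}-\gamma}{1-2^{-j-1}} .$$
Then $\lambda_{j+1}\le(1-\gamma)\lambda_j$, so $\sum_j\lambda_j\le32J/\gamma=1/(8p)$.

Choose the design at random. Independently for each $k\ge1$, include a Poisson number of blocks of dimension $k$, with mean $(1-1/T)^{-n_0}\lambda_k$. The total is finite almost surely.

The coranks evolve as independent Markov chains. One draw moves a corank from $j$ to $j-1$ with probability $p(1-2^{-j})$ and otherwise leaves it unchanged. For every $j\ge1$,
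$$\lambda_j\{1-p(1-2^{-j})\}+\lambda_{j+1}\,p(1-2^{-j-1})=(1-1/T)\lambda_j .$$
By the marking theorem for Poisson processes, given $N$, the number $Y_j$ of blocks of corank $j\ge1$ is therefore Poisson with mean $(1-1/T)^{N-n_0}\lambda_j$.

Condition on a value $N\in[n_0,n_0+T]$. The factor $(1-1/T)^{N-n_0}$ lies in $[1/4,1]$. Thus $Y_1$ has mean at least $8J$, and Chebyshev's inequality gives $P(Y_1<J)\le8/49<1/4$. Markov's inequality gives $P(\sum_{j\ge1}Y_j>1/(2p))\le1/4$.

The required event therefore has probability at least $1/4$ on average over the design. Some fixed design does at least as well. ∎

The next lemma turns effective dimension into the ability of the weights to follow a vector of random signs.

**Lemma 4.** *For $0<\epsilon\le1$ there is an integer $J\ge c\,d_W(\epsilon)$ with the following property. For every $0<\rho\le\epsilon/8$, there are a linear map $A:\mathbb R^M\to\mathbb R\times\mathbb R^J$ with $\max_m|Ae_m|\le1$, a number $\beta\ge1/24$, and weights $w(s)\in W$ for $s\in\{-1,1\}^J$, such that $v(s)=Aw(s)-(\beta,0)$ satisfies*
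$$|v(s)|\le\rho,\qquad2^{-J}\sum_s\big\langle(0,s/\sqrt J),v(s)\big\rangle\ge\rho/512 .$$

**Proof.** Write $d=d_W(\epsilon)$. Suppose first that $d\le64C_1^2\log M$. Take $J=\lfloor\log_2M\rfloor$ and $\beta=1/2$. Let the columns of $A$ run through the vectors $(1/2,\rho s/\sqrt J)$, with repetitions if needed, and let $w(s)$ be a corresponding vertex of $W^0$. All the claims hold.

Now suppose that $d>64C_1^2\log M$, and put $q=\lfloor d/(16C_1^2)\rfloor$. Then $q\ge\max\{2,\log M\}$. Choose $H$ such that $V=H(W-W)\cap\epsilon\mathbb B^M$ has $\omega(V)\ge\epsilon\sqrt d/2$. Scaling $H$ up only enlarges $V$, so we may assume that some column $He_{m_0}$ has norm one.

Let $G$ be a $q\times M$ standard Gaussian matrix, and consider the events
$$GV\supset\epsilon\sqrt q\,\mathbb B^q,\qquad\max_m|GHe_m|\le4\sqrt q,\qquad|GHe_{m_0}|\ge\sqrt q/2 .$$
By the Dvoretzky–Milman theorem and chi-squared tail bounds, they fail with probabilities at most $0.01$, $Me^{-9q/2}\le0.01$ and $(e^{3/4}/4)^{q/2}\le0.53$. Fix a $G$ for which all three hold, and put $A=GH/(4\sqrt q)$. Then
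$$\max_m|Ae_m|\le1,\qquad|Ae_{m_0}|\ge1/8,\qquad AW-AW\supset(\epsilon/4)\mathbb B^q .$$

Take a polytope lying between $\rho\mathbb B^q$ and $(\epsilon/4)\mathbb B^q$, and write each vertex as a difference of two points of $AW$. The convex hull $P\subset AW$ of these points satisfies $P-P\supset\rho\mathbb B^q$. Hence $P+\rho\mathbb B^q$ lies in a translate of $2(P-P)$ and has volume at most $8^q\operatorname{vol}(P)$. Since
$$\int_{P+\rho\mathbb B^q}\operatorname{vol}\big(P\cap(o+\rho\mathbb B^q)\big)\,do=\operatorname{vol}(P)\operatorname{vol}(\rho\mathbb B^q),$$
there is a point $o$ for which $U=P\cap(o+\rho\mathbb B^q)$ has volume at least $8^{-q}\operatorname{vol}(\rho\mathbb B^q)$.

If $|o|<1/24$, replace $U$ by $(U+Ae_{m_0})/2$ and $o$ by $(o+Ae_{m_0})/2$. In either case,
$$U\subset AW\cap(o+\rho\mathbb B^q),\qquad\beta:=|o|\ge1/24,\qquad\operatorname{vol}(U)\ge16^{-q}\operatorname{vol}(\rho\mathbb B^q).$$

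Put $J=q-1\ge cd$, and let $U'$ be the projection of $U$ onto $o^\perp$. An inscribed double cone shows that $\operatorname{vol}(\mathbb B^q)\ge2\operatorname{vol}(\mathbb B^J)/q$. Since $q\le2J$ and $q\le2^J$,
$$\operatorname{vol}(U')\ge\frac{\operatorname{vol}(U)}{2\rho}\ge\frac{16^{-q}}q\operatorname{vol}(\rho\mathbb B^J)\ge512^{-J}\operatorname{vol}(\rho\mathbb B^J).$$
Urysohn's inequality gives $E\max_{u\in U'}\langle\vartheta,u\rangle\ge\rho/512$. Averaging over orthogonal transformations shows that $o^\perp$ has orthonormal coordinates in which the same bound holds for $\vartheta$ uniform on $\{-1,1\}^J/\sqrt J$. Use $o/\beta$ as the first coordinate axis, and choose $w(s)\in W$ so that $Aw(s)$ maximizes $\langle(0,s),\cdot\rangle$ over $U$. ∎

**Proof of Theorem 3.1.** Fix $\epsilon$ and take $\ell=\lceil\sqrt{d_W(\epsilon)/\tau}\rceil$. Since $d_W(\epsilon)\ge2/\pi$ and $\tau\le1$, we have $\ell\le C\sqrt{d_W(\epsilon)/\tau}$. Theorem 2.1 and Lemmas 1 and 2 give regret at most $\epsilon^2+C\sqrt{\tau d_W(\epsilon)}$. By (1) with $g=0$, the rule $\Pi_S0$ has regret at most one. Choose the better of the two guarantees and a nearly optimal $\epsilon$.

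For $W=\mathbb R^M$, rule (2) gives $M/\ell+5\ell\tau\le11\sqrt{M\tau}$. ∎

**Proof of Theorem 3.2.** Put $\epsilon^2=r_W(\tau)/2$. The definition of $r_W$ gives $\sqrt{\tau d_W(\epsilon)}\ge\epsilon^2$. Take $J$ from Lemma 4 and $N$ from Lemma 1, and put $T=\max\{30/\tau,4096J\}$. Take $p$ and the block design from Lemma 3. Then
$$Jp=\sqrt{J/T}/16\ge c\min\{1,\sqrt{J\tau}\}\ge c\epsilon^2 .$$
Define
$$\zeta_0=\sqrt{Jp}/192,\qquad\rho=\min\{\epsilon/8,\zeta_0/512\},\qquad\eta=\rho^2/32 .$$
We have $\rho\ge c\epsilon$, so it suffices to show that the regret is at least $\rho^2/8$.

*The distributions.* Since $\mu$ is non-atomic, there is a measurable map $x\mapsto(u_1(x),\dots,u_B(x))$ whose law is the block design. For $\theta=(\theta_1,\dots,\theta_B)$ with $\theta_a\in\mathbb F_2^{k_a}$, regard $\theta_a\cdot u_a(x)$ as an element of $\{0,1\}$. For $\kappa\in[1/48,1/24]$, put
$$\chi_\theta(x)=(-1)^{\sum_a\theta_a\cdot u_a(x)},\qquad y_\theta(x)=\kappa\chi_\theta(x)+\eta\sum_{a=1}^B2^{-a}\,\theta_a\cdot u_a(x).$$
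Because $\eta<\kappa$, observing $y_\theta(x)$ is equivalent to observing all $B$ bits $\theta_a\cdot u_a(x)$.

In scheme (a), let $y=y_\theta(x)$ and $\kappa'=\kappa$. In scheme (b), let $y=y_\theta(x)$ with probability $1-\delta$, draw $y$ from $\nu$ otherwise, and put $\kappa'=(1-\delta)\kappa$. Then $dQ/d\mathcal D\le1/\delta$, so Assumption 3(b) holds. Choose $\kappa$ so that none of the finitely many values of $y_\theta(x)$ is an atom of $\nu$. The responses drawn from $\nu$ can then be recognized almost surely and carry no information about $\theta$. The number of other observations is Binomial$(n,1-\delta)$, and we form the spans $\mathcal U_a$ from these alone.

In both schemes Assumption 1 holds, $1/96\le\kappa'\le1/24$, and $f^0=\kappa'\chi_\theta$ satisfies $\|f-f^0\|\le\eta$.

*The posterior.* Give $\theta$ the uniform prior, and let $\hat\theta$ be the lexicographically first value consistent with $S$. Given $S$, the $\theta_a$ are independent and uniform on $\hat\theta_a+\mathcal U_a^\perp$. The bit $(\theta_a-\hat\theta_a)\cdot u$ is zero for $u\in\mathcal U_a$ and fair for $u\notin\mathcal U_a$. If block $a$ has corank one, it is the same bit for all $u\notin\mathcal U_a$.

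Let $D_0=\{x:u_a(x)\in\mathcal U_a\text{ for all }a\}$. It follows that
$$\bar f:=E(f^0\mid S)=\kappa'\chi_{\hat\theta}1_{D_0},\qquad\langle f^0-\bar f,\bar f\rangle=0 .$$

Let $\mathcal E$ be the event in Lemma 3. On $\mathcal E$, let $a_1,\dots,a_J$ be the first $J$ blocks of corank one, and put
$$D_j=\{x:u_{a_j}(x)\notin\mathcal U_{a_j},\ u_a(x)\in\mathcal U_a\text{ for all }a\ne a_j\}.$$
The sets $D_0,\dots,D_J$ are disjoint. By independence of the blocks, $D_1,\dots,D_J$ have the same measure. At most $1/(2p)$ blocks have positive corank, and each has $\mu(u_a\notin\mathcal U_a)\le p$. Hence $\mu(D_j)\ge(p/2)(1/2)=p/4$.

The functions $\varphi_j=\chi_{\hat\theta}1_{D_j}/\sqrt{\mu(D_j)}$ are orthonormal and orthogonal to $\bar f$. On $D_j$ we have $\chi_\theta=s_j\chi_{\hat\theta}$, where $s$ is uniform on $\{-1,1\}^J$ given $S$. Therefore
$$\langle f^0-\bar f,\varphi_j\rangle=\zeta s_j/\sqrt J,\qquad\zeta=\kappa'\sqrt{J\mu(D_1)}\ge\zeta_0. \tag{4}$$

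*The candidates.* Take $A$, $\beta$ and $w(\cdot)$ from Lemma 4. On $\mathcal E$, define
$$\Lambda(t_0,\dots,t_J)=t_0\bar f/\beta+\sum_{j=1}^Jt_j\varphi_j,\qquad\hat h_{m,S}=\Lambda Ae_m .$$
Since $\|\bar f\|\le1/24\le\beta$, the map $\Lambda$ is a contraction, so $\|\hat h_{m,S}\|\le1$. Off $\mathcal E$, let every candidate equal $\bar f$. On samples consistent with no $\theta$, let every candidate be zero. These candidates are symmetric functions of $S$ alone.

*The regret.* Let $h=\hat h_S(w(s))=\bar f+\Lambda v(s)$ on $\mathcal E$, and $h=\bar f$ otherwise. Then $h\in\mathcal H_S$ and $\|h\|\le1$. On $\mathcal E$, (4) and Lemma 4 give
$$\begin{aligned}E\big[\|\bar f-f^0\|^2-\|h-f^0\|^2\mid S\big]&=E\big[2\langle f^0-\bar f,\Lambda v(s)\rangle-\|\Lambda v(s)\|^2\mid S\big]\\&\ge2\zeta_0\rho/512-\rho^2\ge\rho^2 .\end{aligned}$$

Let $\tilde h$ be any predictor. Projecting it onto the unit ball cannot increase its distance to $f$, so we may assume $\|\tilde h\|\le1$. The posterior mean minimizes expected squared distance, so $E\|\tilde h-f^0\|^2\ge E\|\bar f-f^0\|^2$. Replacing $f^0$ by $f$ changes $\|\tilde h-f^0\|^2-\|h-f^0\|^2$ by at most $2\|\tilde h-h\|\eta\le4\eta$. Hence
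$$E\big[\|\tilde h-f\|^2-\|h-f\|^2\big]\ge P(\mathcal E)\rho^2-4\eta\ge\rho^2/8 .$$
The left side is at most the regret averaged over the prior. Some $\theta$ therefore has regret at least $\rho^2/8$. ∎

**Proof of Theorem 3.3.** For $W=\mathbb R^M$, taking $H=I$ gives $d_W(\epsilon)\asymp M$.

For the relaxed simplex, bounding the widths of the two summands separately gives $\omega(H(W-W))\le C(\sqrt{\log M}+R)\le CR$. For $H=I$, the localized set contains a ball of radius $\min\{\epsilon,RM^{-1/2}\}$. Hence $d_W(\epsilon)\asymp\min\{M,R^2/\epsilon^2\}$.

For the simplex, we use a bound of Bellec (2019): the convex hull of $M'$ points of the unit ball, intersected with the ball of radius $\epsilon$ about the origin, has width at most $C\sqrt{\log(e+M'\epsilon^2)}$. It applies because $H(W^0-W^0)\subset2\operatorname{conv}\{\pm He_m\}$.

Conversely, take $H=I$ and $k=\min\{\lceil2/\epsilon^2\rceil,\lfloor M/2\rfloor\}$. Subtract the uniform weights on the $k$ smallest coordinates of $\xi$ from those on the $k$ largest. The result has norm $\sqrt{2/k}$, and its expected inner product with $\xi$ is at least $c\sqrt{\log(eM/k)}$. Shrinking it to norm $\epsilon$ if necessary, we obtain
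$$d_{W^0}(\epsilon)\asymp\min\{M,\epsilon^{-2}\log(e+M\epsilon^2)\}.$$
In each case, balancing $\epsilon^2$ against $\sqrt{\tau d_W(\epsilon)}$ gives the stated rate. ∎

**Proof of Theorem 3.4.** Let $J=M-1$ and $B=\lceil C(M^2n)^{1/3}\rceil$ with $C$ large. For $c$ small enough, $B\le n$. Put $k=\lfloor n/B\rfloor+1$. Let $x$ determine a pair $(a,u)$ that is uniform on $\{1,\dots,B\}\times\mathbb F_2^k$, and let $y=f(x)=(-1)^{\theta_a\cdot u}$ with a uniform prior on $\theta$.

The blocks receive independent Poisson$(n/B)$ numbers of observations. A block receives exactly $k-1$ with probability at least $c\sqrt{B/n}$, and these are linearly independent with probability at least $1/2$. The number of blocks of corank one is thus binomial with mean at least $8J$. It is at least $J$ with probability at least $3/4$.

As in the proof of Theorem 3.2, each such block has a set of measure $1/(2B)$ on which $f$ is known up to a fair sign, so that $\bar f=E(f\mid S)$ vanishes there. Take as candidates $\bar f$ and the sign patterns on $J$ of these sets, extended by zero. If there are fewer than $J$ such sets, let all candidates equal $\bar f$. On the former event, the oracle improves on $\bar f$ by $J/(2B)$. No predictor improves on $\bar f$ on average over the prior, so the average regret is at least $3J/(8B)\ge c(M/n)^{1/3}$. ∎

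## References

Axelrod, B., Garg, S., Sharan, V., Valiant, G., 2020. Sample amplification: Increasing dataset size even when learning is impossible. *Proceedings of ICML*, 442–451.

Bartl, D., Mendelson, S., 2025. Uniform mean estimation via generic chaining. arXiv preprint.

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

Bellec, P.C., 2019. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* 25, 3016–3040.

Bousquet, O., Elisseeff, A., 2002. Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.

Breiman, L., 1996. Heuristics of instability and stabilization in model selection. *Annals of Statistics* 24, 2350–2383.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. *Annals of Statistics* 44, 2695–2725.

Elder, S., 2016. Challenges in Bayesian adaptive data analysis. arXiv preprint.

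Feldman, V., Kale, S., Majid, M., Talwar, K., 2026. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

Foster, D.J., Greenberg, S., Kale, S., Luo, H., Mohri, M., Sridharan, K., 2019. Hypothesis set stability and generalization. *Advances in Neural Information Processing Systems* 32.

Gastpar, M., Nachum, I., Shafer, J., Weinberger, T., 2024. Which algorithms have tight generalization bounds? arXiv:2410.01969.

Hansen, B.E., 2007. Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N., 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *Proceedings of ICML*, 1939–1948.

Luo, Y., Barber, R.F., 2024. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

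Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rogers, C.A., Shephard, G.C., 1957. The difference body of a convex body. *Archiv der Mathematik* 8, 220–233.

Schneider, R., 2014. *Convex Bodies: The Brunn–Minkowski Theory*, second ed. Cambridge University Press.

Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K., 2010. Learnability, stability and uniform convergence. *Journal of Machine Learning Research* 11, 2635–2670.

Talagrand, M., 1996. How much are increasing sets positively correlated? *Combinatorica* 16, 243–258.

Talagrand, M., 2014. *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tsybakov, A.B., 2003. Optimal rates of aggregation. *Learning Theory and Kernel Machines*, 303–313. Springer.

van der Laan, M.J., Polley, E.C., Hubbard, A.E., 2007. Super learner. *Statistical Applications in Genetics and Molecular Biology* 6, Article 25.

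Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.

Zhu, H., Zou, G., 2023. Stability and $L_2$-penalty in model averaging. arXiv:2311.13827.
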